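# Limits of hierarchical scores in model selection using elastic net

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hierarchical elastic net of Qiao, Lian and Xie weights its penalty by scores derived from a covariate tree, and it selects consistently under an irrepresentable condition. This paper determines how far other scores can improve that guarantee when the tree generates the correlations. Let $p$ be the dimension, $q$ the sparsity, $\rho<1$ a fixed bound on the correlations, and $\kappa=-\log(1-\rho)$. For scores obeying their ordering condition, and $p>2q$, the best worst-case margin in the irrepresentable condition has exact order $e^{-\sqrt{\kappa q}}$. For unrestricted scores it is $\max\{1/p,e^{-\sqrt{\kappa q}}\}^{1+o(1)}$ as $q\to\infty$, and explicit new scores attain this rate. For Gaussian designs, with nonrandom scores and tuning and a noise level at most the smallest signal, the worst-case sample size for sign recovery is the inverse square of the margin, up to a factor of order $q\log p$. If the tree has a fixed number $H$ of layers and $p\ge q^{2H+2}$, the Lasso needs order $q^{2H+1}\log p$ noisy observations in the worst case. No norm penalty chosen in advance improves this order uniformly over coefficients of arbitrary size.

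**Keywords and phrases:** Hierarchical elastic net, irrepresentable condition, lower bound, ultrametric matrix, variable selection.

## 1. Introduction

Suppose that $n$ responses and $p$ covariates are related by

$$\mathbf y=\mathbf X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ and $\beta^0$ has at most $q<p$ nonzero entries. When the covariates are the terminal nodes of a known tree, Qiao, Lian and Xie (2016), hereafter QLX, encode the tree by positive scores $s_j$. Their *hierarchical elastic net* (HEnet) is a weighted form of the estimator of Zou and Hastie (2005):

$$\hat\beta\in\operatorname*{argmin}_\beta\ \|\mathbf y-\mathbf X\beta\|_2^2+\lambda_1\sum_j\frac{|\beta_j|}{s_j}+\lambda_2\sum_j\frac{\beta_j^2}{s_j}.\tag{1.2}$$

They derive a hierarchical grouping property from conditions on the scores, including an ordering condition called C2. They prove selection consistency under a hierarchical elastic irrepresentable condition (HEIC), which extends those of Zhao and Yu (2006) and Jia and Yu (2010) and is assumed to hold with a constant margin $\eta$. Their concluding remarks raise the possibility of other scores and other penalties.

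We ask how large a margin any scores can deliver, and what other penalties can add. In the application of QLX, the tree comes from clustering a correlation matrix. We study the ideal version of that situation, in which the correlation of two covariates is determined by the node at which they split. On such designs the irrepresentable condition holds for every support when the scores are equal. Its margin, however, can be extremely small.

Fix a bound $\rho<1$ on the correlations and put $\kappa=-\log(1-\rho)$. Our conclusions, all in the worst case over designs and supports, are as follows.

- Under C2, with $p>2q$, the best margin has order $e^{-\sqrt{\kappa q}}$. This is no better than ignoring the tree.
- Without C2, explicit scores also guarantee a margin of order $1/p$. No scores do essentially better: with $M=\min\{\log p,\sqrt{\kappa q}\}$, the best margin is $\exp\{-M+O(\log^2M)\}$.
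- For Gaussian designs with a fixed number of layers and $p$ sufficiently large, each layer multiplies the required sample size by order $q^2$. No norm penalty fixed in advance avoids this cost uniformly over the coefficients.

The correlation matrices in question are strictly ultrametric. That their margin with equal scores is positive is in essence a theorem of Martínez, Michon and San Martín (1994), and their description by random walks is classical (Dellacherie et al., 2014). Kelner et al. (2019) use electrical arguments to learn Gaussian graphical models. Zhao and Yu (2006) treat constant positive correlation, the simplest case with one layer. Wainwright (2009) gives a sufficient sample size for the Lasso that grows like $\eta^{-2}$, and a necessary one that stays bounded as $\eta\to0$. Our passage from margins to sample sizes adapts his conditioning argument.

Lower bounds covering all weights or preconditioners are known for prediction and noiseless recovery (Zhang et al., 2017; Kelner et al., 2021), and Kelner et al. (2024) show that rescaling improves prediction in latent variable models. Those phenomena come from nearly singular designs, whereas all eigenvalues here are at least $1-\rho$. To our knowledge the three rates above are new.

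Section 1.1 fixes the notation. Section 2 treats score-weighted penalties, and Section 3 treats non-separable ones. Section 4 evaluates the bounds in an example, and Section 5 discusses their scope. The proofs are in the Appendix.

### 1.1. Terminologies and notations

Consider a tree with root $o$ and terminal nodes $1,\dots,p$. A node may have a single child. Each node $z$ has a *level* $\rho_z$, strictly increasing away from the root. The root has level $0$, internal nodes have level at most $\rho\in(0,1)$, and terminal nodes have level $1$. The *length* of an edge is the difference between the levels of its ends. The tree has at most $H$ *layers* if each terminal node has at most $H$ ancestors other than $o$.

A matrix $\Sigma$ is *hierarchical* if, for such a tree, $\Sigma_{jj}=1$ and $\Sigma_{jk}$ is the level of the last common ancestor of $j\ne k$. To realize it, put independent normal variables on the edges, with variances equal to the lengths, and sum them along each path from the root. The terminal edges show that $\Sigma\succeq(1-\rho)I$.

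In the *fixed design*, $\mathbf X^T\mathbf X/n=\Sigma$. In the *Gaussian design*, the rows of $\mathbf X$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. Scores are nonrandom but may depend on $\Sigma$, $n$ and $q$. We write $w_j=1/s_j$.

Let $\mathcal B$ be the set of vectors with at most $q$ nonzero entries, each of magnitude at least $\beta_*>0$. Let $\mathcal R$ be the event that some minimizer satisfies $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^0)$. A vector is *positive on $A$* if its entries in $A$ are positive and the others vanish. Define

$$\Lambda(q,H)=2H\operatorname{arsinh}\Big(\frac{\sqrt{\kappa q}}{2H}\Big)\le\sqrt{\kappa q}.$$

For fixed $H$, $e^{\Lambda(q,H)}$ has order $q^H$, since it lies between $(1+\kappa q/H^2)^H$ and $(2+\kappa q/H^2)^H$. Positive constants $c,C$ depend only on $\rho$ and may change from line to line.

## 2. Hierarchical covariate selection when the penalty is weighted by scores

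### 2.1. Irrepresentable margin

For a set $A$ of covariates and $j\notin A$, let $h_j=\Sigma_{AA}^{-1}\Sigma_{Aj}$.

**Definition 2.1 (Margin).** The margin of the scores $s$ at sparsity $q$ is

$$\eta(\Sigma,s,q)=\min_{|A|\le q,\ j\notin A}\Big\{1-\frac1{w_j}\sum_{k\in A}|h_j(k)|\,w_k\Big\}.$$

This is the largest $\eta$ for which the inequality in HEIC holds at $\lambda_2=0$ for all $q$-sparse vectors. Our lower bounds on the sample size will cover every $\lambda_2\ge0$.

In the present notation, the ordering condition of QLX reads as follows.

**C2.** For distinct $i,j,k$ with $\Sigma_{ij}>\Sigma_{ik}$, we have $|\log(s_i/s_j)|<|\log(s_i/s_k)|$.

Their Theorem 2.1 constructs such scores for binary trees with sequentially ordered splits. Every tree can be refined to this form, so such scores always exist. Raising them to a power $\alpha>0$ preserves C2, and they tend to equal scores as $\alpha\to0$.

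### 2.2. Construction of hierarchical scores

We propose to penalize a covariate more heavily when it lies in a crowded part of the tree:

$$s_j^*=\Big(1+\frac1p\sum_{l=1}^p\Sigma_{jl}\Big)^{-1}\in[1/2,1].\tag{2.1}$$

**Theorem 2.1 (Attainable margins).** *If $\Sigma$ is hierarchical with at most $H$ layers, then*

$$\eta(\Sigma,\mathbf 1,q)\ge(1-\rho)e^{-\Lambda(q,H)},\qquad \eta(\Sigma,s^*,q)\ge\frac{1-\rho}{2}\Big\{e^{-\Lambda(q,H)}+\frac1p\Big\}.$$

The scores $s^*$ need not satisfy C2, but they retain the ordinary grouping effect. In the fixed design, the grouping bound of QLX replaces the elastic net's factor $1-\Sigma_{jk}$ by $1-\varphi_{jk}\Sigma_{jk}$, where $\varphi_{jk}=2s_js_k/(s_j^2+s_k^2)$. For (2.1) we have $|w_j-w_k|\le1-\Sigma_{jk}$. Hence $1-\varphi_{jk}\le(1-\Sigma_{jk})^2/2$, and $1-\varphi_{jk}\Sigma_{jk}\le\frac98(1-\Sigma_{jk})$.

### 2.3. Theoretical results

The first lower bound shows that C2 rules out the gain from the term $1/p$.

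**Theorem 2.2 (Scores satisfying C2).** *For every $p>2q$ there is a hierarchical $\Sigma$, with binary splits at distinct levels, on which equal scores and all scores satisfying C2 have*

$$\eta(\Sigma,s,q)\le2e^{-\Lambda(q,q)}+2^{-q}\log\frac{2}{1-e^{-\kappa/q}}\le Ce^{-\sqrt{\kappa q}}.$$

The second shows that $s^*$ is essentially optimal among all scores, for every relation between $p$ and $q$.

**Theorem 2.3 (Arbitrary scores).** *Let $M=\min\{\log p,\sqrt{\kappa q}\}\ge C$. There is a hierarchical $p\times p$ matrix $\Sigma$ such that*

$$\sup_{s}\eta(\Sigma,s,q)\le\exp(-M+C\log^2M).$$

The proof uses a tree made of long chains that split in two at regular intervals. Covariates attached along the chains make the margin small for equal scores. The splits prevent any choice of scores from correcting this on all chains at once.

We next relate margins to sign recovery. Below, $\Phi$ is the standard normal distribution function.

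**Theorem 2.4 (Model selection).** *Let $\Sigma$ be hierarchical and $0<\eta<1$.*

*(i) Suppose that $1\le w_j\le2$ for all $j$ and $\eta(\Sigma,s,q)\ge\eta$. In the Gaussian design, take $\lambda_1=n(1-\rho)\beta_*/(16\sqrt q)$ and $\lambda_2=0$. If*

$$n\ge C(1+\sigma^2/\beta_*^2)\,\eta^{-2}q\log p,$$

*then for each $\beta^0\in\mathcal B$ the minimizer is unique and has the correct signs with probability at least $1-4/p$.*

*(ii) Suppose that $\eta(\Sigma,s,q)\le\eta$, and put $\eta'=\eta/(1-\eta)$. There is a set $A$ with $1\le|A|\le q$ such that the following holds for every $\beta^0$ positive on $A$. In the Gaussian design, for every $\sigma\ge0$ and all nonrandom $\lambda_1>0$, $\lambda_2\ge0$,*

$$P(\mathcal R)\le\Phi\Big(\eta'\sqrt{n/(1-\rho)}\Big).$$

*In the fixed design with $\sigma>0$, even if the tuning parameters depend on the data,*

$$P(\mathcal R)\le\Phi\Big(\eta'\,\frac{\|\beta^0\|_1}{\sigma}\sqrt{n/(1-\rho)}\Big).$$

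For the Gaussian design, let $n^*(\Sigma,s)$ be the least $n$ such that every $\beta^0\in\mathcal B$ admits nonrandom tuning parameters with $P(\mathcal R)\ge0.9$.

**Corollary 2.1.** *Let $\sigma\le\beta_*$, $p>2q$ and $M\ge C$. With suprema over hierarchical matrices,*

$$ce^{2\sqrt{\kappa q}}\le\sup_\Sigma\ \inf_{s\text{ satisfying C2}}n^*(\Sigma,s)\le Ce^{2\sqrt{\kappa q}}\,q\log p,$$

$$e^{2M-C\log^2M}\le\sup_\Sigma\ \inf_s\ n^*(\Sigma,s)\le Ce^{2M}q\log p.$$

The lower bounds combine Theorem 2.4(ii) with Theorems 2.2 and 2.3. The upper bounds combine Theorems 2.1 and 2.4(i). The first uses the scores of QLX with small $\alpha$ and the continuity of the margin in $s$. The second uses $s^*$.

For $p=2q+1$, condition C2 therefore forces at least $ce^{2\sqrt{\kappa q}}$ observations on some design, while $s^*$ needs only $O(q^3\log q)$ on every hierarchical design. For $\kappa^{-1}\log^2p\le q=p^{o(1)}$, even the best scores need $p^{2+o(1)}$ observations in the worst case.

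## 3. Hierarchical covariate selection when the penalty is not separable

### 3.1. A general class of penalties

QLX also study a group estimator, GHEnet. Its penalty is

$$\sum_G\big\{\lambda_1\|\beta_G\|_2+\lambda_2\|\beta_G\|_1+\lambda_3\|\beta_G\|_2^2\big\}\big/s_G,$$

summed over the terminal groups $G$. More generally, consider

$$\hat\beta\in\operatorname*{argmin}_\beta\ \frac1{2n}\|\mathbf y-\mathbf X\beta\|_2^2+\Omega(\beta)+\frac12\beta^TQ\beta,\tag{3.1}$$

where $\Omega$ is convex and Lipschitz on $\mathbb R^p$, and $Q\succeq0$. Both are nonrandom and may depend on $\Sigma,n,q,\sigma$ and $\beta_*$. No symmetry is assumed. The class contains every norm penalty, and in particular it contains HEnet, GHEnet, OSCAR (Bondell and Reich, 2008) and the overlapping group norms of Zhao et al. (2009).

### 3.2. Theoretical results

Given integers $m,H\ge1$ and $N\ge2$, form the following tree. Nodes at depth $\ell\le H$ have level $1-e^{-\kappa\ell/H}$. Each node at depth less than $H$ has $m+1$ children. Each node at depth $H$ has $m+N$ terminal children, which form a *block*. For $p\ge(m+1)^H(m+N)$, attach any remaining covariates directly to the root.

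**Theorem 3.1 (General penalties).** *Consider the Gaussian design for this tree, with $\sigma>0$ and $q=m(H+1)$. Suppose that*

$$q<n\le c\,m\,e^{2\Lambda(q,H)}\log N.$$

*(i) Every estimator (3.1) satisfies $\inf_{\beta^0\in\mathcal B}P(\mathcal R)\le CN^{-c}$.*

*(ii) For HEnet, and for GHEnet with each block a terminal group, there is a set $A$ of size $q$, depending only on the scores, such that $P(\mathcal R)\le CN^{-c}$ for every $\beta^0$ positive on $A$ and every nonrandom tuning.*

Part (i) uses coefficients of widely differing sizes. Part (ii) needs no such freedom.

**Corollary 3.1.** *Fix $H$, and let $q>H$, $p\ge\max\{40,q^{2H+2}\}$ and $0<\sigma\le\beta_*$. There are constants $c_H,C_H$, depending only on $H$ and $\rho$, with the following properties.*

*(i) On every hierarchical Gaussian design with at most $H$ layers, the Lasso has $\inf_{\mathcal B}P(\mathcal R)\ge1-4/p$ when $n\ge C_Hq^{2H+1}\log p$.*

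*(ii) On one such design, every estimator (3.1) has $\inf_{\mathcal B}P(\mathcal R)\le Cp^{-c}$ when $q<n\le c_Hq^{2H+1}\log p$.*

Part (i) follows from Theorems 2.1 and 2.4(i), with the tuning given there. For part (ii), apply Theorem 3.1 with $m=\lfloor q/(H+1)\rfloor$ and $N=\lfloor p/(m+1)^H\rfloor-m\ge\sqrt p$.

## 4. Numerical illustration

The bounds matter at moderate sizes. Take $\rho=0.9$, a correlation used in the simulations of QLX, and the design of Theorem 2.2 with $p=2q+1$. The table evaluates Theorems 2.1, 2.2 and 2.4(ii); it does not report a simulation.

| $q$ | $p$ | Margin of $s^*$ | Margin under C2 | $n^*$ under C2, even with $\sigma=0$ |
|---|---|---|---|---|
| 30 | 61 | $\ge8.1\times10^{-4}$ | $\le5.1\times10^{-4}$ | $\ge6\times10^{5}$ |
| 100 | 201 | $\ge2.4\times10^{-4}$ | $\le5.3\times10^{-7}$ | $\ge5\times10^{11}$ |

## 5. Concluding remarks

Scores derived from a tree can improve model selection substantially on hierarchically correlated designs. In the worst case this gain is incompatible with C2, and (2.1) obtains essentially all of it.

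Three points limit the scope of the results. First, they concern exact sign recovery by a single penalized fit. Since $\Sigma\succeq(1-\rho)I$, the Lasso has $l_2$ error of order $\sigma\sqrt{q\log p/n}$ in the Gaussian design once $n\ge Cq\log p$ (Bickel et al., 2009; Raskutti et al., 2010). Thresholding it, as in Meinshausen and Yu (2009), therefore recovers the signs from order $q\log p$ observations when $\sigma\le\beta_*$. Our bounds measure the cost of omitting such a second stage.

Second, the Gaussian lower bounds do not cover scores or tuning parameters computed from the sample. Third, Theorem 3.1 needs $p$ to be large relative to the number of layers. We do not know whether a non-separable norm can beat the rate of Corollary 2.1 for smaller $p$.

## Appendix

### A.1. Two lemmas on random walks

Regard the tree as an electrical network with resistances equal to the edge lengths. Let $W$ be the walk that moves to a neighbour with probability proportional to the inverse length. Put $u_z=1-\rho_z$ and

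$$\Delta f(z)=\sum_{z'\sim z}\frac{f(z')-f(z)}{|\rho_{z'}-\rho_z|}.$$

Given a set $A$ of terminal nodes, let $T$ be the time of the first visit to $A\cup\{o\}$, and let $\pi_j=P_j(W_T=o)$. We use standard facts on networks from Lyons and Peres (2016, Chapter 2). Summing the expected increments of $f(W)$ gives

$$E_jf(W_T)-f(j)=\sum_{z\notin A\cup\{o\}}G_j(z)\Delta f(z),\qquad G_j(z)=P_j(W\text{ visits }z\text{ before }T)\,R(z),\tag{A.1}$$

where $R(z)$ is the effective resistance between $z$ and $A\cup\{o\}$.

A *branch* at $z$ consists of an edge from $z$ to a child, together with everything below that child. If a branch contains $k\ge1$ elements of $A$, the effective conductance $\mathcal C$ between $z$ and those elements satisfies

$$1/u_z\le\mathcal C\le k/u_z.\tag{A.2}$$

For the lower bound, keep a single path of length $u_z$ and use Rayleigh monotonicity. For the upper bound, apply Dirichlet's principle to the potential equal to $u_{z'}/u_z$ on the $k$ paths and constant on each part hanging off them. Its energy is at most $ku_z/u_z^2$.

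**Lemma A.1.** *For $j\notin A$ we have $h_j(k)=P_j(W_T=k)$. In particular $h_j\ge0$ and $h_j^T\mathbf 1=1-\pi_j$. Moreover, $\Sigma_{jl}-h_j^T\Sigma_{Al}\ge(1-\rho)1\{l=j\}$ for every $l$.*

*Proof.* Let $f_l(z)$ be the level of the last node common to the paths from $o$ to $z$ and from $o$ to $l$. Then $f_l(o)=0$, and $f_l(k)=\Sigma_{kl}$ at terminal nodes. Also $\Delta f_l(l)=-1$, and $\Delta f_l=0$ off $\{o,l\}$. By (A.1), the quantity $\Sigma_{jl}-\sum_{k\in A}P_j(W_T=k)\Sigma_{kl}$ is zero for $l\in A$, which identifies $h_j$. For $l\notin A$ it equals $G_j(l)\ge0$, and $G_j(j)=R(j)\ge1-\rho$. ∎

Say that a tree has *step* $\delta$ if its internal nodes at depth $\ell$ have $u=e^{-\delta\ell}$. Put

$$\omega(a)=2\operatorname{arsinh}(\sqrt{a\delta}/2)\ge\sqrt{a\delta}-(a\delta)^{3/2}/24.\tag{A.3}$$

**Lemma A.2.** *In a tree with step $\delta$, let $z_0,\dots,z_d$ be a path of internal nodes with monotone depths. Suppose that each of $z_1,\dots,z_d$ differs from $o$ and has at least $a$ branches off the path that meet $A$. The probability that the walk from $z_d$ visits $z_0$ by time $T$ is at most $2e^{-d\omega(a)}$ if $z_0$ is the end nearer the root. It is at most $2e^\kappa e^{-d\omega(a)}$ otherwise.*

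*Proof.* Let $\phi(z)$ be this probability for the walk started at $z$, and write $\phi_i=\phi(z_i)$ and $u_i=u_{z_i}$. Define the currents $J_i=(\phi_{i-1}-\phi_i)/|u_{i-1}-u_i|$ for $1\le i\le d$. Set $J_{d+1}=0$ and $I_i=u_iJ_{i+1}$.

Every neighbour of $z_i$ off the path has $\phi\le\phi_i$. Hence $\Delta\phi(z_i)=0$ and (A.2) give $u_iJ_i\ge I_i+a\phi_i$. In particular all currents are nonnegative. If $u_{i-1}=e^\delta u_i$, it follows that, entrywise,

$$\binom{\phi_{i-1}}{I_{i-1}}\ge V\binom{\phi_i}{I_i},\qquad V=\begin{pmatrix}1+a\delta&\delta\\a&1\end{pmatrix}.$$

If $u_{i-1}=e^{-\delta}u_i$, the same holds with $e^{-\delta}V$ in place of $V$, since $1-e^{-\delta}\ge\delta e^{-\delta}$.

The matrix $V$ has determinant $1$ and trace $2\cosh\omega$, where $\omega=\omega(a)$. Therefore

$$(V^d)_{11}=\frac{\cosh\{(d+1/2)\omega\}}{\cosh(\omega/2)}\ge\frac12e^{d\omega}.$$

The claims follow from $\phi_0=1$, $I_d=0$ and $d\delta\le\kappa$. ∎

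### A.2. Proof of Theorem 2.1

Fix $A$ with $|A|\le q$ and $j\notin A$. Let $o=z_0,\dots,z_d$ be the ancestors of $j$, so that $d\le H$. Let $q_i$ be the number of elements of $A$ whose last common ancestor with $j$ is $z_i$. Define $\phi_i,u_i,J_i,I_i$ as in the preceding proof, and put $\delta_i=\log(u_{i-1}/u_i)$. Then $\pi_j=\phi_d$, $\sum q_i\le q$ and $\sum\delta_i\le\kappa$.

The upper bound in (A.2) gives $u_iJ_i\le I_i+q_i\phi_i$. We also have

$$I_{i-1}=e^{\delta_i}u_iJ_i,\qquad \phi_{i-1}=\phi_i+(e^{\delta_i}-1)u_iJ_i.$$

Let $\theta=\sqrt{\kappa/q}$. Since $e^{\delta_i}-1\le\delta_ie^{\delta_i}$, we obtain entrywise

$$0\le\binom{\phi_{i-1}}{\theta I_{i-1}}\le e^{\delta_i}\begin{pmatrix}1&\delta_i/\theta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\theta q_i&1\end{pmatrix}\binom{\phi_i}{\theta I_i}.$$

A triangular $2\times2$ matrix with unit diagonal and off-diagonal entry $t\ge0$ has operator norm $\exp\{\operatorname{arsinh}(t/2)\}$. At most $2H$ such matrices occur, and their off-diagonal entries sum to at most $\kappa/\theta+\theta q=2\sqrt{\kappa q}$. By concavity of $\operatorname{arsinh}$ on $[0,\infty)$,

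$$1=\phi_0\le e^\kappa e^{\Lambda(q,H)}\pi_j.$$

By Lemma A.1, this proves the bound for equal scores. For $s^*$, the same lemma gives

$$w_j-h_j^Tw_A=\pi_j+\frac1p\sum_l\big(\Sigma_{jl}-h_j^T\Sigma_{Al}\big)\ge\pi_j+\frac{1-\rho}p.$$

Divide by $w_j\le2$. ∎

### A.3. Proof of Theorem 2.2

Take a chain $o,z_1,\dots,z_q$ with step $\delta=\kappa/q$. Give each $z_i$ one terminal child, and let $A$ be the set of these children. Give $z_q$ a second terminal child $j$. By Lemma A.2,

$$\pi_j\le2e^{-q\omega(1)}=2e^{-\Lambda(q,q)}.$$

Let $\rho_1=1-e^{-\kappa/q}$. Subdivide the edge $oz_1$ by $p-q-1\ge q$ nodes with distinct levels in $[\rho_1/2,\rho_1)$, and give each one terminal child. This leaves $h_j$ unchanged, which settles the case of equal scores.

Now let $s$ satisfy C2. We may assume that its margin is nonnegative. Supports of size one then give $w_i\ge\Sigma_{ik}w_k\ge\rho_1w_k/2$ for all $i\ne k$. So the range of $\log w$ over all covariates is at most $\log(2/\rho_1)$.

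Let $k$ be the terminal child of a subdividing node, and let $E$ be the set of terminal nodes below its other child. Choose distinct $i,i'\in E$ attaining the minimum and maximum of $\log w$ on $E$. By C2, the distance from $\log w_k$ to each of $\log w_i$ and $\log w_{i'}$ exceeds the range on $E$. Adding $k$ to $E$ therefore at least doubles the range.

Consequently, the range on $A\cup\{j\}$ is at most $\zeta=2^{-q}\log(2/\rho_1)$, and

$$h_j^Tw_A/w_j\ge e^{-\zeta}(1-\pi_j)\ge1-\zeta-\pi_j.$$

This is the first inequality. The second follows because (A.3) gives $\Lambda(q,q)\ge\sqrt{\kappa q}-\kappa^{3/2}/24$. ∎

### A.4. Proof of Theorem 2.3

*Step 1: the tree.* For a large integer $K$, put

$$m=\lceil K(\log2)^2/\kappa\rceil,\qquad L=Km,\qquad\delta=\kappa/L,\qquad D=\lceil(8\log_2L)^2\rceil.$$

Then $m\sqrt\delta\ge\log2$. For large $K$ we also have $D\delta\le1$ and $D\le L$. By (A.3),

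$$e^{-d\omega(1)}\le C2^{-d/m}\quad(0\le d\le L),\qquad e^{-m\omega(D)}\le2^{-\sqrt D/2}\le L^{-4}.\tag{A.4}$$

The tree has step $\delta$ and internal nodes down to depth $L$. The root has one internal child. An internal node at depth $1\le\ell<L$ has two internal children if $m$ divides $\ell$, and one otherwise. Every internal node other than $o$ also has $D+1$ terminal children. There are $(D+1)m(2^K-1)$ terminal nodes.

*Step 2: a test function.* Let $\gamma_\ell=(1+1/L)^\ell\,2^{-\lceil\ell/m\rceil}$. Define $v(o)=0$. Along an internal edge from depth $\ell-1$ to depth $\ell$, let $v$ increase by $\gamma_\ell$ times the length of the edge. Give each terminal node the value of its parent. Internal edges have length at least $(1-\rho)\delta$, so $v\ge c/L$ at all terminal nodes. Also

$$\gamma_\ell\le2e\,2^{|\ell-\ell'|/m}\gamma_{\ell'},\qquad\gamma_L\le e2^{-K}.\tag{A.5}$$

We claim that every terminal node $j$ admits a set $A\not\ni j$ with

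$$|A|\le L+(4m+1)D,\qquad h_j^Tv_A\ge(1-CL^22^{-K})\,v(j).\tag{A.6}$$

*Step 3: the support.* Let $z^*$ be the parent of $j$, at depth $\ell^*$. Let $B$ be the set of internal nodes other than $o$ within graph distance $m$ of $z^*$. Nodes with two internal children are at least $m$ apart, so at most four nodes of $B$ lie at each distance from $z^*$. Thus $|B|\le4m+1$.

Let $B'$ consist of $B$ and all ancestors of $z^*$. It is a connected set containing $o$. Put into $A$ exactly $D$ terminal children, other than $j$, of each node of $B$. Add one terminal child of each remaining node of $B'\setminus\{o\}$. This gives the size bound in (A.6).

Let $\tilde v(z)$ be the value of $v$ at the last node of $B'$ on the path from $o$ to $z$. Then $\tilde v=v$ on $B'\cup A\cup\{j\}$, and $\Delta\tilde v=0$ off $B'$. By (A.1) and Lemma A.1,

$$h_j^Tv_A-v(j)=\sum_{z\in B'\setminus\{o\}}G_j(z)\Delta\tilde v(z).\tag{A.7}$$

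If $z$ has depth $\ell$ and $b$ children in $B'$, then $\Delta\tilde v(z)=b\gamma_{\ell+1}-\gamma_\ell\ge-\gamma_\ell$.

*Step 4: near nodes.* Suppose that $z$ is at distance less than $m$ from $z^*$. All its internal children lie in $B'$. Hence $\Delta\tilde v(z)=\gamma_\ell/L$ if $\ell<L$, and $\Delta\tilde v(z)\ge\gamma_L/L-2\gamma_L$ if $\ell=L$.

We always have $G_j(z)\le R(z)\le1$. The walk from $j$ moves first to $z^*$, and the edges at $z^*$ have total conductance at most $CL$. So $G_j(z^*)=R(z^*)\ge c/L$. The near nodes therefore contribute at least

$$cL^{-2}\gamma_{\ell^*}-2(4m+1)\gamma_L$$

to (A.7).

*Step 5: far nodes.* At most $L+4$ nodes $z\in B'\setminus\{o\}$ are at a distance $d\ge m$ from $z^*$. The first $m$ steps of the path from $z^*$ to $z$ lie in $B$ and form at most two monotone pieces. If $d>m$, then $z$ is an ancestor of $z^*$, and the remaining $d-m$ steps form one monotone piece.

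Apply Lemma A.2 with $a=D$ to the first pieces and with $a=1$ to the last. The strong Markov property and (A.4) give $G_j(z)\le CL^{-4}2^{-d/m}$. By (A.5), the far nodes together contribute at least $-CL^{-3}\gamma_{\ell^*}$.

For large $K$, this loss is smaller than the positive term in Step 4. Thus $h_j^Tv_A\ge v(j)-CL2^{-K}$. Since $v(j)\ge c/L$, this proves (A.6).

*Step 6: arbitrary scores.* We use the comparison behind the Collatz–Wielandt formula. Given $w$, choose a terminal node $j$ minimizing $w_j/v(j)$, and take $A$ from (A.6). Since $h_j\ge0$,

$$h_j^Tw_A\ge\frac{w_j}{v(j)}\,h_j^Tv_A\ge(1-CL^22^{-K})\,w_j.$$

*Step 7: the choice of $K$.* Take $K=\lfloor(M-C_1\log^2M)/\log2\rfloor$. For large $M$ we have $K+(4m+1)D\le C_2M\log^2M$, with $C_2$ independent of $C_1$. Also

$$L\le\frac{(K\log2)^2}{\kappa}+K\le q-\frac{C_1}{\kappa}M\log^2M+K.$$

The choice $C_1=1+\kappa C_2$ thus ensures $|A|\le q$. The number of terminal nodes is at most $C_2M(\log^2M)e^{M-\log^2M}$, which is at most $p$ for large $M$. Attach the remaining covariates to the root and ignore them in Step 6. The margin is at most $CL^22^{-K}\le\exp(-M+C\log^2M)$. ∎

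### A.5. Proof of Theorem 2.4

Write $\lambda=\lambda_1/(2n)$, $\mathbf r=\mathbf y-\mathbf X\hat\beta$, $g=\mathbf X^T\mathbf r/n$ and $\Gamma=\mathbf X^T\mathbf X/n$. The optimality conditions for (1.2) are

$$g_k=\lambda w_k\operatorname{sgn}(\hat\beta_k)+\lambda_2w_k\hat\beta_k/n\quad(\hat\beta_k\ne0),\qquad|g_k|\le\lambda w_k\quad(\hat\beta_k=0).$$

Let $A$ be the support of $\beta^0$. For $j\notin A$ put $\xi_j=\mathbf x_j-\mathbf X_Ah_j$, so that

$$g_j=h_j^Tg_A+\xi_j^T\mathbf r/n.\tag{A.8}$$

In the Gaussian design, the $\xi_j$ are independent of $(\mathbf X_A,\varepsilon)$, and $\xi_j\sim N(0,\nu_j^2I_n)$ with $1-\rho\le\nu_j^2\le1$. On $\mathcal R$, the vector $\mathbf r$ equals the residual of the problem restricted to $A$. That residual is unique and is a function of $(\mathbf X_A,\varepsilon)$. Let $P^\perp$ be the projection onto the orthogonal complement of the columns of $\mathbf X_A$.

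(i) Let $b_k=w_k\operatorname{sgn}(\beta^0_k)$ for $k\in A$, so that $\|b\|_2\le2\sqrt q$. Consider the candidate supported on $A$ given by

$$\hat\beta_A=\beta_A^0+\Gamma_{AA}^{-1}(\mathbf X_A^T\varepsilon/n-\lambda b),\qquad\mathbf r=P^\perp\varepsilon+\lambda\mathbf X_A\Gamma_{AA}^{-1}b.$$

It has $g_A=\lambda b$.

A standard Gaussian $n\times k$ matrix has least singular value at least $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\Gamma_{AA}\succeq(1-\rho)I/4$ and $\|\varepsilon\|_2^2\le4n\sigma^2$, except with probability $e^{-n/32}+e^{-n/2}\le2/p$. Conditional Gaussian tail bounds then give, except with a further probability $2/p$,

$$\|\Gamma_{AA}^{-1}\mathbf X_A^T\varepsilon/n\|_\infty\le4\sigma\sqrt{\frac{\log p}{n(1-\rho)}}\le\frac{\beta_*}4,\qquad\max_{j\notin A}|\xi_j^T\mathbf r|\le2\sqrt{\log p}\,\|\mathbf r\|_2.$$

Since $\lambda\|\Gamma_{AA}^{-1}b\|_2\le\beta_*/4$, the candidate has the correct signs. Moreover,

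$$\|\mathbf r\|_2^2\le4n\sigma^2+\frac{16\lambda^2nq}{1-\rho}\le C\lambda^2nq(1+\sigma^2/\beta_*^2).$$

The assumption on $n$ now gives $|\xi_j^T\mathbf r|/n<\lambda\eta$. By (A.8), $|g_j|<\lambda w_j$ for all $j\notin A$. So the candidate is optimal. These strict inequalities and the full rank of $\mathbf X_A$ make it the unique minimizer.

(ii) Choose $A$ and $j\notin A$ with $h_j^Tw_A\ge(1-\eta)w_j$. On $\mathcal R$ we have $g_k\ge\lambda w_k>0$ for $k\in A$, whatever the value of $\lambda_2$. Hence $\mathbf r\ne0$ and $g_j\le\lambda w_j\le h_j^Tg_A/(1-\eta)$. By (A.8),

$$\xi_j^T\mathbf r\le\eta'(\mathbf X_Ah_j)^T\mathbf r.\tag{A.9}$$

In the Gaussian design, condition on $(\mathbf X_A,\varepsilon)$ and apply the Cauchy–Schwarz inequality to the right side. This gives $P(\mathcal R)\le E\,\Phi(\eta'\|\mathbf X_Ah_j\|_2/\nu_j)$. The claim follows because $\Phi$ is concave on $[0,\infty)$ and $E\|\mathbf X_Ah_j\|_2^2\le n$.

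In the fixed design, $\xi_j$ is orthogonal to the columns of $\mathbf X_A$, and $\|\xi_j\|_2^2\ge n(1-\rho)$. Thus (A.9) becomes

$$(\xi_j-\eta'\mathbf X_Ah_j)^T\varepsilon\le\eta'n\,\Sigma_{jA}(\beta^0_A-\hat\beta_A)\le\eta'n\|\beta^0\|_1.$$

The two outer expressions do not involve the tuning parameters. The left one is centered normal with variance at least $\sigma^2n(1-\rho)$. ∎

### A.6. Proof of Theorem 3.1

Keep the notation $\mathbf r,g,\Gamma,\xi_j,P^\perp$, and let $\mathbf e_k$ be the $k$th unit vector. The optimality condition for (3.1) is $g-Q\hat\beta\in\partial\Omega(\hat\beta)$. These subdifferentials are uniformly bounded.

*Step 1: the case $Q\ne0$ in (i).* Choose $k$ with $Q_{kk}>0$ and any $j\ne k$, and let $\beta^0=t\mathbf e_k$. If $a\mathbf e_k$ is a minimizer, the two numbers $\Gamma_{ik}(t-a)-Q_{ik}a$, $i\in\{j,k\}$, are bounded by a quantity not depending on $t$. Almost surely $\Gamma_{kk}Q_{jk}\ne\Gamma_{jk}Q_{kk}$. Then $t-a$ and $a$ are bounded, and so is $t$. Hence $P(\mathcal R)\to0$ as $t\to\infty$. For (i) we may therefore assume $Q=0$.

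*Step 2: a greedy support.* The recession function $\Omega^\infty(b)=\lim_{t\to\infty}\Omega(tb)/t$ is the support function of a compact convex set $F_0$. Its subdifferential at $b$ is the set of maximizers of $b^Tg$ over $F_0$.

Ignore any extra covariates attached to the root, and start at $z_0=o$. At $z_\ell$, perform the following operation $m$ times, numbering all operations consecutively by $i$.

- The candidates are the terminal nodes in the unmarked branches at $z_\ell$.
- Choose a candidate $k_i$ that maximizes $\max_{g\in F_{i-1}}g_k$ over candidates $k$, and mark its branch.
- Let $F_i$ be the set of maximizers of $g_{k_i}$ over $F_{i-1}$.

If $\ell<H$, one branch remains unmarked, and its top child is $z_{\ell+1}$. At $z_H$, a set $J$ of $N$ terminal children remains. Put $A=\{k_1,\dots,k_q\}$.

Every $j\in J$ was a candidate in every operation. Therefore, for every $\zeta>0$,

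$$F_q\subset U_\zeta:=\Big\{g:\max_{j\in J}g_j<\min_{k\in A}g_k+\zeta\Big\}.$$

All $j\in J$ share the same $h_j=h$ and $\pi_j=\pi$. Lemma A.2 gives

$$\pi\le2e^{-\Lambda(mH,H)}\le2e^{1-\Lambda(q,H)}.\tag{A.10}$$

The last step uses $\operatorname{arsinh}(at)\le\operatorname{arsinh}t+\log a$ with $a=\sqrt{1+1/H}$.

*Step 3: the coefficients.* Suppose that all maximizers of $b^Tg$ over $F_i$ lie in the open set $U_\zeta$. Then so do all maximizers of $(t\mathbf e_{k_i}+b)^Tg$ over $F_{i-1}$, for large $t$. Indeed, their limit points as $t\to\infty$ lie in $F_i$ and maximize $b^Tg$ there. Backward induction from $i=q$ and $b=0$ yields a vector $b$, positive on $A$, with $\partial\Omega^\infty(b)\subset U_\zeta$.

Take $\beta^0=tb$, which lies in $\mathcal B$ for large $t$. Fix $(\mathbf X,\varepsilon)$ with $\mathbf X_A$ of full column rank, and suppose that $\mathcal R$ holds along a sequence $t\to\infty$. The vector

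$$g_A=\Gamma_{AA}(tb_A-\hat\beta_A)+\mathbf X_A^T\varepsilon/n$$

is bounded, so $\hat\beta/t\to b$. For any $b'$, divide the inequality $\Omega(tb')\ge\Omega(\hat\beta)+g^T(tb'-\hat\beta)$ by $t$. Since $\Omega$ is Lipschitz, every limit point of $g$ lies in $\partial\Omega^\infty(b)$. It follows that

$$P(\mathcal R,\ g\notin U_\zeta)\to0\qquad(t\to\infty).\tag{A.11}$$

*Step 4: the probability bound.* On the event $\{\mathcal R,\ g\in U_\zeta\}$, put $g_{\min}=\min_{k\in A}g_k$. By (A.8) and Lemma A.1,

$$\xi_j^T\mathbf r/n\le\pi g_{\min}+\zeta\qquad(j\in J).$$

The columns $\mathbf x_{k_1},\dots,\mathbf x_{k_m}$ lie in different branches at the root, so they are independent. Hence $\chi^2=\|\sum_{i\le m}\mathbf x_{k_i}\|_2^2/m$ has the $\chi_n^2$ distribution. By Cauchy–Schwarz, $g_{\min}\le\chi\|\mathbf r\|_2/(n\sqrt m)$. Since $\sigma>0$ and $n>q$, we also have $\|\mathbf r\|_2\ge\|P^\perp\varepsilon\|_2>0$ almost surely. Therefore

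$$\max_{j\in J}\frac{\xi_j^T\mathbf r}{\|\mathbf r\|_2}\le\frac{\pi\chi}{\sqrt m}+\frac{n\zeta}{\|P^\perp\varepsilon\|_2}.$$

Here $\mathbf r$ may be replaced by the residual of the problem restricted to $A$, which is a function of $(\mathbf X_A,\varepsilon)$. Each $\xi_j$, $j\in J$, is a common Gaussian vector plus the independent contribution of its terminal edge. Given $(\mathbf X_A,\varepsilon)$, the left side is thus distributed as $\tau Z_0+\sqrt{1-\rho}\max_{1\le j\le N}Z_j$, where $0\le\tau\le1$ and the $Z_j$ are independent standard normal. Use (A.11) and then let $\zeta\downarrow0$. This gives

$$\inf_{\mathcal B}P(\mathcal R)\le P\Big(\tau Z_0+\sqrt{1-\rho}\max_{1\le j\le N}Z_j\le\frac{\pi\chi}{\sqrt m}\Big).\tag{A.12}$$

Put $a=\frac13\sqrt{(1-\rho)\log N}$ and $n_0=ma^2e^{2\Lambda(q,H)}/(16e^2)$. The hypothesis gives $n\le n_0$ for a suitable $c$. By (A.10), $\chi^2\le4n_0$ implies $\pi\chi/\sqrt m\le a$. So the right side of (A.12) is at most

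$$\Phi(\sqrt{\log N})^N+\Phi(-a)+P(\chi^2>4n_0).$$

The last term is at most $2^{n/2}e^{-n_0}\le e^{-n_0/2}$. Each of the three terms is at most $CN^{-c}$, which proves (i).

*Step 5: part (ii).* Run Step 2, choosing instead at each operation a candidate of largest weight $w_k$. For GHEnet, a covariate carries the weight of its group. Then $\min_Aw_k\ge\max_Jw_j$.

Let $\lambda$ be the coefficient of the weighted $l_1$ term in the normalization (3.1), and let $\beta^0$ be positive on $A$. On $\mathcal R$ we have $g_k\ge\lambda w_k$ for $k\in A$, and $g_j\le\lambda w_j$ for $j\in J$. For GHEnet, the latter holds because the block containing $J$ meets $A$, so its $l_2$ norm has zero partial derivative in coordinate $j$.

Thus $\mathcal R$ implies $g\in U_\zeta$ for every $\zeta>0$. Step 4 now bounds $P(\mathcal R)$ itself by the right side of (A.12). ∎
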